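# Sharp Limits of Threshold Elicitation in Rounded Gaussian Mixtures for Counts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The thresholds of a Dirichlet process mixture of rounded Gaussians can be chosen to center the prior at any strictly positive count distribution. We determine how much this choice can improve the posterior. The model is univariate, with a fixed normal-gamma base measure, and the criterion is the worst-case posterior $L_1$ risk over distributions with $\Pr(Y\ge j)\le j^{-s}$. If the tail of the prior guess is at least $\exp\{-\exp(Cj^{1/3})\}$, the risk is at least of order $n^{-s/(s+5/3)}$. For $s<5/3$ this is polynomially slower than the empirical distribution, and a discrete Weibull guess of shape $2/3$ attains it up to a constant. The power $1/3$ in the condition cannot be increased. For regular guesses we find the exact exponent, $\min\{1/2,s/(s+D)\}$. Integer thresholds give $D=3$, Poisson and negative binomial guesses give $D=2$, and a Gompertz guess gives the minimax value $D=1$. The proofs rest on posterior inequalities that hold for every sample.

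**Keywords:** Bayesian nonparametrics; Count data; Dirichlet process mixtures; Lower bound; Posterior contraction rate; Prior elicitation

## 1. INTRODUCTION

Canale and Dunson (2011) model a count as the index of the interval that contains a latent continuous variable. They give the latent density a Dirichlet process (DP) mixture of Gaussians prior (Ferguson 1973; Lo 1984) and show that Kullback–Leibler support yields strong consistency. They also observe that the endpoints of the intervals can be calibrated so that the prior mean equals an initial guess $q$. Their consistency theory does not say whether one calibration learns faster than another.

We study this question when the true distribution satisfies $\Pr(Y\ge j)\le j^{-s}$. The benchmark is the empirical probability mass function, whose $L_1$ risk has the minimax exponent $\min\{1/2,s/(s+1)\}$. We keep the DP precision and the conjugate base measure fixed and vary only the thresholds.

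Our main result is a lower bound of order $n^{-s/(s+5/3)}$. It holds for every guess, however irregular, whose tail is at least $\exp\{-\exp(Cj^{1/3})\}$. For $s<5/3$ the bound is attained by a Weibull guess of shape $2/3$. We also compute the exponent for regular guesses ranging from power laws to the Gompertz distribution. Within this range, a guess with the correct power-law tail has the worst exponent, while the extremely light Gompertz tail has the minimax one.

The closest earlier results concern upper bounds on posterior rates. Canale and Dunson (2015) transfer rates from the latent density to the rounded distribution. Norets and Pelenis (2022) obtain minimax rates up to logarithms, allowing the finite support of the discrete variables to grow. Their thresholds are equally spaced and rescaled with the support size, and their components share one scale. For continuous data, Canale and De Blasi (2017) obtain a suboptimal upper bound for location-scale mixtures and trace it to the prior cost of giving each component a small scale. That cost is one of the two effects behind our lower bound. Kowal and Canale (2020) learn a transformation of the latent scale, which amounts to learning the thresholds. To our knowledge, neither a lower bound over threshold choices nor the dependence of the exponent on the guess has been obtained before.

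Several of our tools have antecedents. Miller and Harrison (2014) compare posterior weights of neighboring partitions to study the number of clusters. Bariletto and Walker (2026) use conjugacy to exclude small scales a posteriori. Our first upper bound combines the distributional identity of Sethuraman (1994) with the one-atom perturbation that Lindsay (1983) uses for maximum likelihood.

Section 2 states the rates. Section 3 gives the inequalities behind them, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. RATES FOR ROUNDED GAUSSIAN MIXTURE PRIORS

### 2.1 Thresholds and prior guesses

Fix thresholds $-\infty=a_0<a_1<a_2<\cdots$ tending to infinity, and let $I_j=(a_j,a_{j+1}]$. For $\theta=(\mu,\sigma)$, let $\phi_\theta$ be the $N(\mu,\sigma^2)$ density and put $k_\theta(j)=\int_{I_j}\phi_\theta$. The prior on the probability mass function $p$ is given by

$$p(j)=\int k_\theta(j)\,dP(\theta),\qquad P\sim \mathrm{DP}(\alpha G_0). \tag{1}$$

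Under $G_0$, $\sigma^{-2}\sim\mathrm{Ga}(\nu/2,\nu/2)$ and $\mu\mid\sigma\sim N(0,\kappa\sigma^2)$. Every normal-gamma base measure takes this form after an affine change of the latent scale. Throughout, $\alpha,\kappa,\nu>0$ and the thresholds depend neither on $n$ nor on the data.

The prior guess is $q(j)=E\{p(j)\}$. It satisfies $\sum_{i\ge j}q(i)=\Pr(\sqrt{1+\kappa}\,T_\nu>a_j)$, where $T_\nu$ is a Student variable. Strictly positive guesses and threshold sequences therefore determine each other. This is the elicitation of Canale and Dunson (2011). We describe a guess by its cumulative hazard and its increments,

$$H_j=-\log\sum_{i\ge j}q(i),\qquad h_j=H_{j+1}-H_j .$$

Put $\ell_j=\log a_j$ for large $j$. The tail of the Student density gives

$$\ell_j=H_j/\nu+O(1),\qquad \ell_{j+1}-\ell_j\sim h_j/\nu. \tag{2}$$

Let $\Pi_n$ and $E_n$ denote posterior probability and expectation given $y^n=(y_1,\dots,y_n)$. For $s>0$, let $\mathcal C_s$ be the set of count distributions with $\sum_{i\ge j}p_0(i)\le j^{-s}$ for all $j\ge1$. Our criterion is

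$$r_n(q,s)=\sup_{p_0\in\mathcal C_s}E_{p_0}E_n\|p-p_0\|_1,$$

where the observations are iid from $p_0$.

### 2.2 A lower bound

The first theorem assumes only a growth bound on the guess. Its conclusion is uniform over samples: no data set of size $n$ brings the posterior close to $p_0$.

**Theorem 1.** *Suppose that $\log H_j=O(j^\beta)$ for some $\beta\in[1/3,1)$. For every $s>0$ there are $p_0\in\mathcal C_s$ and $c>0$ such that*

$$\sup_{y^n}\ \Pi_n\big\{\|p-p_0\|_1\le c\,n^{-s/(s+2-\beta)}\big\}\longrightarrow0 .$$

*In particular, if $\log H_j=O(j^{1/3})$, then $r_n(q,s)\gtrsim n^{-s/(s+5/3)}$.*

The distribution $p_0$ is explicit. In each pair $\{2i,2i+1\}$, $i\ge1$, select the count with the shorter interval, taking $2i$ in a tie. Give it mass $c_si^{-s-1}$, and put the remaining mass at 1. The constant $c_s>0$ is small enough that $p_0\in\mathcal C_s$. With integer thresholds this is a power law heaped on the even numbers.

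For $s<5/3$, the case $\beta=1/3$ is sharp up to a constant.

**Theorem 2.** *If $H_j=j^{2/3}$ and $0<s<5/3$, then $r_n(q,s)\asymp n^{-s/(s+5/3)}$.*

### 2.3 Some examples of prior guesses

**Theorem 3.** *Suppose that one of the following holds.*

*(a) $h_j=j^{\gamma-1+o(1)}$ for some $\gamma\ge0$. Put $D=3-2\gamma$ if $\gamma\le2/3$, and $D=1+\min(\gamma,1)$ otherwise.*

*(b) $h_j/H_j=j^{\beta-1+o(1)}$ for some $\beta\in(0,1]$. Put $D=2-\beta$.*

*Then, for every $s>0$,*

$$r_n(q,s)=n^{-\min\{1/2,\ s/(s+D)\}+o(1)}.$$

Table 1: Values of $D$. The empirical distribution corresponds to $D=1$.

| Prior guess | $H_j$ | $D$ |
|---|---|---|
| Power law, or thresholds $a_j=j$ | $\asymp\log j$ | $3$ |
| Weibull, $0<\gamma\le2/3$ | $j^\gamma$ | $3-2\gamma$ |
| Weibull, $2/3\le\gamma\le1$ | $j^\gamma$ | $1+\gamma$ |
| Negative binomial | $\asymp j$ | $2$ |
| Poisson | $\asymp j\log j$ | $2$ |
| Weibull, $\gamma\ge1$ | $j^\gamma$ | $2$ |
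| Doubly exponential tail, $0<\beta<1$ | $\exp(j^\beta)-1$ | $2-\beta$ |
| Gompertz | $e^j-1$ | $1$ |

The penultimate row shows that the exponent in Theorem 1 is optimal for every $\beta\in[1/3,1)$ and $s\le2-\beta$. It also shows that, for $s<5/3$, the bound $n^{-s/(s+5/3)}$ fails if $j^{1/3}$ is replaced by any larger power.

A heuristic explains the table. A kernel concentrated on $I_j$ costs about $h_j^{-2}$ in log prior probability because it is narrow relative to its location. It costs a further $H_j$ because it is far from the origin. Sharing a kernel with nearby counts instead costs about $1+h_j$ per observation. Count $j$ is thus resolved after roughly $h_j^{-2}+H_j/(1+h_j)$ observations. Widening the intervals lowers the first cost but pushes later intervals outward. For $H_j=j^\gamma$ with $\gamma<1$, the two costs balance at $\gamma=2/3$.

## 3. PROPERTIES OF THE POSTERIOR FOR AN ARBITRARY SAMPLE

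The results of this section hold for every $y^n$ once $n$ is large. Constants $C,c$ may change between occurrences, but they never depend on $n$ or $y^n$. No Kullback–Leibler condition is needed. We write $n_j$ for the frequency of count $j$, and $\hat p(j)=n_j/n$.

### 3.1 Merging clusters

Introduce latent variables $\theta_i\sim P$ and $y_i^*\sim\phi_{\theta_i}$, with $y_i=j$ when $y_i^*\in I_j$. A cluster $S$ is a maximal set of indices sharing one parameter $\theta_S=(\mu_S,\sigma_S)$. Conjugacy prevents a small cluster from being very narrow.

**Lemma 1.** *With posterior probability at least $1-1/n$, every cluster satisfies*

$$\mu_S^2+\sum_{i\in S}(y_i^*-\mu_S)^2\le C\sigma_S^2(|S|+\log n).$$

Far from the origin, nearby small clusters tend to merge. To combine the two effects, let $b=\nu/8$ and, for $M\ge\log n$, define

$$w(t)=t^{1+b/M}/\sqrt M,\qquad t_0=1,\qquad t_{i+1}=t_i+w(t_i).$$

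We call $[t_i,t_{i+1})$ a *window*.

**Lemma 2.** *There is $c_0>0$, depending only on $\alpha,\kappa,\nu$, with the following property. With posterior probability at least $1-2/n$, each window contains the mean of at most one cluster such that*

$$|S|\le M,\qquad \sigma_S\le\min\{2\mu_S,\ c_0w(\mu_S)\}. \tag{3}$$

When a block of counts meets too few windows, the posterior cannot reproduce the alternating pattern of $p_0$.

**Proposition 1.** *Let $p_0$ be as in Section 2.2. There are $K,c>0$ with the following property. Let $R=R_n$ be integers, and put $M=KnR^{-s-1}$, $\ell=\ell_{2R}$ and $\ell'=\ell_{4R}$. Suppose that $\min(R,M)/\log n\to\infty$ and that, for large $n$,*

$$\min\Big\{\sqrt M(\ell'-\ell),\ \ M^{3/2}e^{-b\ell/M}+M\log M+M\log(\ell'/\ell)\Big\}\le cR. \tag{4}$$

*Then $\sup_{y^n}\Pi_n\{\|p-p_0\|_1\le cR^{-s}\}\to0$.*

### 3.2 Adding a kernel

Since $\|p-\hat p\|_1=2\sum_j\{\hat p(j)-p(j)\}_+$, an upper bound only requires that observed counts receive enough mass. Put $\Lambda_j=1+H_j+h_j^{-2}$.

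**Proposition 2.** *Fix $\rho\in(0,1/2)$. With posterior probability at least $1-2/n$, every $j$ with $n_j\ge1$ satisfies*

$$\hat p(j)-p(j)\le C\,\hat p(j)^{1-\rho}\Big(\frac{\Lambda_j+\log n}{n}\Big)^{\rho}, \tag{5}$$

$$-\log p(j)\le C(\log n+\Lambda_j/n_j). \tag{6}$$

### 3.3 Widely spaced thresholds

For the Gompertz guess, $\Lambda_j$ is exponential in $j$ and (5) is too weak. The next result replaces $H_j$ by $H_j/h_j$.

**Proposition 3.** *Suppose that $h_j\ge H_j^\delta$ for some $\delta\in(0,1]$ and all large $j$. Put*

$$j_n=\min\{j:H_j\ge(\log n)^{3/\delta}\},\qquad L_R=\sum_{j=1}^{2R}(1+H_j/h_j).$$

*With posterior probability at least $1-C/n$, every integer $R\ge1$ satisfies*

$$\sum_{\substack{R\le j<2R\\ j\ge j_n}}\{\hat p(j)-p(j)\}_+\le C\frac{L_R}{n}+C\Big\{\frac{L_R\log n}{n}\sum_{R\le j<2R}\hat p(j)\Big\}^{1/2}. \tag{7}$$

## 4. DISCUSSION

In model (1), calibrating the thresholds changes the rate exponent as well as the prior mean. For $s<5/3$, no guess with $\log H_j=O(j^{1/3})$ matches the empirical distribution in the worst case. The best of these guesses still improves polynomially on integer thresholds and on a Poisson guess.

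These are worst-case results, and the distribution in Theorem 1 is rough. They do not measure the benefit of smoothing when the truth is smooth. In particular, they are not a recommendation of the Gompertz guess: the kernels used to prove its rate each cover essentially two positive counts.

The lower bound concerns the posterior distribution, and we do not claim it for the posterior mean. Hyperpriors, data-dependent hyperparameters and multivariate counts are not covered.

## APPENDIX

The density of $G_0$ in $(\mu,\sigma)$ is proportional to

$$\sigma^{-\nu-2}\exp\{-(\nu+\mu^2/\kappa)/(2\sigma^2)\}, \tag{8}$$

and $G_0\{\max(|\mu|,\sigma)\ge t\}\le Ct^{-\nu}$.

We use the standard description of the posterior (Ferguson 1973; Lo 1984). The partition and its parameters have joint law proportional to

$$\prod_S\Big\{\alpha\,\Gamma(|S|)\prod_{i\in S}k_{\theta_S}(y_i)\,G_0(d\theta_S)\Big\}. \tag{9}$$

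Given these, $P=\sum_SW_S\delta_{\theta_S}+W_*P_*$, where $P_*\sim\mathrm{DP}(\alpha G_0)$ and the weights are Dirichlet with parameters $(|S|)_S$ and $\alpha$.

If $W\sim\mathrm{Be}(a,n+\alpha-a)$ and $0\le m\le\min(a,n)$, then

$$\Pr\{\sqrt{nW}<\sqrt m-C\sqrt{\log n}\}\le n^{-2}. \tag{10}$$

To see this, write $W=G/G'$ with gamma variables of shapes $a$ and $n+\alpha$. By Chernoff's bound, outside probability $2e^{-x^2/2}$ we have $\sqrt G\ge\sqrt a-x$ and $\sqrt{G'}\le\sqrt{n+\alpha}+x$. These imply $\sqrt{nW}\ge\sqrt m-2x-\sqrt\alpha$.

### Proof of Lemma 1

Condition on the partition, the cluster means and all the $y_i^*$. Then $\sigma_S^{-2}$ is gamma distributed, and

$$\sigma_S^{-2}\Big\{\nu+\mu_S^2/\kappa+\sum_{i\in S}(y_i^*-\mu_S)^2\Big\}\sim\chi^2_{\nu+1+|S|}.$$

Use $E\exp(\chi^2_k/4)=2^{k/2}$, Markov's inequality and a union bound over at most $n$ clusters. $\square$

### Proof of Lemma 2

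Write $w_i=w(t_i)$, and take $n$ so large that $b/M\le1/4$. On the event of Lemma 1, clusters of size at most $M$ satisfy

$$\sigma_S\ge|\mu_S|/(C_1\sqrt M), \tag{11}$$

where we may take $C_1\ge1$.

Let $c_0\le1$, and suppose that a cluster with mean in window $i$ satisfies (3). If $w_i\le t_i$, then $\sigma_S\le w(2t_i)\le4w_i$. Otherwise $\sigma_S\le2t_{i+1}\le4w_i$. So its parameter lies in the first of the rectangles

$$B_i=[t_i,t_{i+1})\times[t_i/(C_1\sqrt M),\,4w_i],\qquad B_i'=[t_i,t_{i+1})\times[8w_i,9w_i].$$

For $\theta\in B_i$ and $\theta'\in B_i'$,

$$\sup_x\frac{\phi_\theta(x)}{\phi_{\theta'}(x)}=\frac{\sigma'}{\sigma}\exp\Big\{\frac{(\mu-\mu')^2}{2(\sigma'^2-\sigma^2)}\Big\}\le F_i:=18C_1t_i^{b/M}.$$

Hence $k_\theta(j)\le F_ik_{\theta'}(j)$ for all $j$, whatever the thresholds. Since $t_{i+1}/w_i\le1+\sqrt M$ and $w_i\le t_i^{5/4}$, (8) gives

$$G_0(B_i)\le Ct_i^{-\nu},\qquad G_0(B_i')\ge e^{-CM}t_i^{-5\nu/4}.$$

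Consider a partition with two marked clusters $S,S'$, each of size at most $M$. Integrate (9) with their two parameters restricted to $B_i$. Bound both kernels by $F_ik_{\theta'}$, average over $\theta'\in B_i'$, and use $\Gamma(|S|)\Gamma(|S'|)\le\Gamma(|S|+|S'|)$. The result is at most

$$\alpha F_i^{2M}G_0(B_i)^2/G_0(B_i')$$

times the total weight of the partition in which $S$ and $S'$ are merged. Each partition arises from at most $n4^M$ marked partitions. The posterior probability that $B_i$ holds two such clusters is therefore at most

$$ne^{CM}t_i^{2b-2\nu+5\nu/4}=ne^{CM}t_i^{-\nu/2}.$$

We have $t_{i+1}\ge(1+M^{-1/2})t_i$ and $M\ge\log n$. For a large constant $C_2$, these probabilities thus sum to at most $1/n$ over the windows with $t_i\ge e^{C_2M}$.

In any other window, $w_i/t_i\le e^{bC_2}/\sqrt M\le1$, so $w(\mu)\le4e^{bC_2}\mu/\sqrt M$ throughout the window. If $c_0<1/(4C_1e^{bC_2})$, then (11) shows that no cluster there satisfies (3). $\square$

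### Proof of Proposition 1

Put $A=a_{2R}$ and $A'=a_{4R}$. For large $n$ we have $A\ge\max(e,|a_1|)$. In this proof, constants do not depend on $K$.

*Step 1: counting windows.* Let $N$ be the number of windows meeting $(A,A']$. All but two lie inside this interval. Put $x_i=\log t_i$ and $d_i=e^{bx_i/M}/\sqrt M$, so that $x_{i+1}-x_i=\log(1+d_i)$. Every such increment is at least $1/(2\sqrt M)$, and hence $N\le2+2\sqrt M(\ell'-\ell)$.

For a second bound, divide the interior windows into three groups.

- If $d_i\le1$, the increment lies in $[d_i/2,1]$, so $\int_{x_i}^{x_{i+1}}\sqrt Me^{-bx/M}dx\ge1/4$. There are at most $CM^{3/2}e^{-b\ell/M}$ such windows.
- If $1<d_i\le\sqrt M$, the increment exceeds $\log2$ and $x_i\le(M/b)\log M$. There are at most $CM\log M$ such windows.
- If $d_i>\sqrt M$, the increment is at least $\log d_i\ge bx_i/(2M)$. There are at most $CM\log(\ell'/\ell)$ such windows.

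Thus (4) implies $N\le2+CcR$.

*Step 2: splitting the latent density.* Put $u=c_s(2R)^{-s-1}$, and note that $nu\to\infty$. With posterior probability tending to one, uniformly in $y^n$, the conclusions of Lemmas 1 and 2 hold and

$$W_*\le Ru/100,\qquad W_S\ge M/(2n)\ \text{ whenever }|S|>M.$$

The last two statements follow from Markov's inequality and (10). On this event we assume $\|p-p_0\|_1\le Ru/1000$ and derive a contradiction.

Write $\int\phi_\theta\,dP=f_0+f_1+f_2+f_3$. The term $f_0$ collects $W_*P_*$ and the clusters with $\sigma_S>\mu_S-a_1$. The other clusters go into $f_1$ if $\mu_S\le A$, into $f_2$ if $\mu_S>A'$, and into $f_3$ if $A<\mu_S\le A'$. All of these satisfy $\sigma_S\le2\max(\mu_S,A)$.

The $R$ pairs $\{2i,2i+1\}$, $R\le i<2R$, cover $(A,A']$. In each pair, call the selected interval short and the other one long. Say that a function has a *tooth* at the pair if its integral is at least $u/5$ on the short interval and at most $u/10$ on the long one.

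At least $0.99R$ pairs contribute at most $u/10$ to $\|p-p_0\|_1$. At such a pair, $p$ gives at least $0.9u$ to the short interval and at most $u/10$ to the long one, so some $f_t$ has a tooth. The four functions therefore have at least $0.99R$ teeth in total.

*Step 3: the teeth of $f_0$, $f_1$ and $f_2$.* Each cluster in $f_0$ has $k_{\theta_S}(0)\ge\Phi(-1)>1/10$. Since $p_0(0)=0$, we get $\int f_0\le W_*+10p(0)\le Ru/50$. So $f_0$ has at most $R/10$ teeth.

The functions $f_1$ and $f_2$ are monotone on $[A,A']$. At a tooth, the average over the short interval is at least twice the average over the long one. A monotone function therefore changes by a factor of at least two across each of its teeth.

On $[A,\infty)$ we have $f_1\le C\sqrt n/A$. For means above $A/2$ this follows from Lemma 1, and for the other means from $\phi_\theta(x)\le1/(x-\mu)$. Mills' ratio gives $\int_x^\infty f_1\le4Af_1(x)$ for $x\ge A$. Hence $f_1\ge u/(20A)$ at the left end of each of its teeth.

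Similarly, $f_2\le C\sqrt n/A'$, while $f_2\ge u/(5A')$ at the right end of each of its teeth. As $u\ge1/n$ eventually, both functions have $O(\log n)=o(R)$ teeth.

*Step 4: the teeth of $f_3$.* Each kernel in $f_3$ gives at least half its mass to $(A,\infty)$, so

$$\int f_3\le2\sum_{j\ge2R}p(j)\le CRu.$$

Call a cluster in $f_3$ exceptional if $|S|>M$ or if it satisfies (3). There are at most $CRu\cdot 2n/M+N\le CR/K+N$ exceptional clusters.

Fix an integer $T$. By translation and scaling, every normal density is within $1/T$ in $L_1$ of a nonnegative step function with at most $C_T$ jumps. Approximate the exceptional kernels in this way.

Every other kernel in $f_3$ has $c_0w(\mu)<\sigma\le2\mu$. Cut each window into $T$ equal bins and replace the kernel by its bin averages. Since $w$ is increasing, the $L_1$ error on $[1,\infty)$ is at most

$$T^{-1}\int_1^\infty w(x)|\phi_\theta'(x)|\,dx\le C/T.$$

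Here we used $w(\mu+\sigma z)\le(1+2|z|)^2w(\mu)\le(1+2|z|)^2\sigma/c_0$.

Summing with the weights $W_S$ gives a nonnegative step function on $(A,A']$. It has at most $C_T'(N+R/K)$ jumps and is within $CRu/T$ of $f_3$ in $L_1$. On a pair without a jump, the step function gives the long interval at least as much mass as the short one. A tooth of $f_3$ at such a pair thus contributes at least $u/10$ to the error. Hence the number of teeth of $f_3$ is at most

$$CR/T+C_T'(N+R/K).$$

Choose $T$ large, then $K$ large, and then $c$ small. This number is then at most $R/2$ for large $n$.

The four functions have at most $0.6R+o(R)$ teeth, contradicting Step 2. Finally, decrease $c$ so that $cR^{-s}\le Ru/1000$. $\square$

### Proof of Proposition 2

We first show that, for all $j$ and $\eta\in(0,1/2]$,

$$G_0\{k_\theta(j)\ge1-\eta\}\ge\exp\{-C\Lambda_j\log(1/\eta)\}. \tag{12}$$

Suppose $a_j\ge1$. Put $d=\min(1,a_{j+1}/a_j-1)$, $z=\sqrt{2\log(1/\eta)}$ and $\sigma_*=a_jd/(3z)$. Take $\mu$ in the middle third of $(a_j,a_j(1+d)]$ and $\sigma\in[\sigma_*/2,\sigma_*]$. Then $k_\theta(j)\ge1-\eta$. By (8), this rectangle has mass at least $ca_j^{-\nu}\exp(-Cz^2/d^2)$, and (2) gives (12). For the finitely many other $j$, use a fixed bounded subinterval of $I_j$ in the same way.

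Let $\theta\sim G_0$, and let $\omega$ have density $\alpha(1+\omega)^{-\alpha-1}$ on $(0,\infty)$, with $\theta$, $\omega$ and $P$ independent. By stick-breaking, $(P+\omega\delta_\theta)/(1+\omega)$ has the same prior law as $P$ (Sethuraman 1994). The ratio of their likelihoods therefore has posterior mean one. Keeping only the gain at count $j$, we obtain

$$E_n\iint e^{-n\omega}\Big\{1+\frac{\omega k_\theta(j)}{p(j)}\Big\}^{n_j}G_0(d\theta)\,\frac{\alpha\,d\omega}{(1+\omega)^{\alpha+1}}\le1. \tag{13}$$

Let $\epsilon\in(0,1)$, and suppose $p(j)\le(1-\epsilon)\hat p(j)$. Restrict the integral to $k_\theta(j)\ge1-\epsilon/2$ and to $\omega=x\hat p(j)$ with $x\in[\epsilon/8,\epsilon/4]$. There the logarithm of the integrand is at least

$$n_j[-x+\log\{1+x(1+\epsilon/2)\}]\ge n_j(x\epsilon/2-9x^2/8)\ge n_j\epsilon^2/25.$$

This range of $\omega$ has probability at least $c\epsilon/n$. Thus

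$$\Pi_n\{p(j)\le(1-\epsilon)\hat p(j)\}\le\frac{Cn}{\epsilon}\exp\{C\Lambda_j\log(2/\epsilon)-n_j\epsilon^2/25\}.$$

Put $\Lambda'=\Lambda_j+\log n$, $\xi=n_j/\Lambda'$ and $\epsilon=C_3\xi^{-\rho}$ with $C_3\ge1$. If $\epsilon\ge1$, then (5) is trivial. Otherwise $\xi>1$, and the last display is at most

$$\exp\big[\Lambda'\{C(1+\log\xi)-C_3^2\xi^{1-2\rho}/25\}\big]\le n^{-2}$$

when $C_3$ is large. This proves (5) for one $j$.

Next restrict (13) to $k_\theta(j)\ge1/2$ and $\omega\in[1/n,2/n]$. This gives $E_n\{2np(j)\}^{-n_j}\le Cne^{C\Lambda_j}$. By Markov's inequality, (6) holds outside probability $n^{-2}$. A union bound over the at most $n$ observed counts completes the proof. $\square$

### Proof of Proposition 3

For $j\ge j_n$ we have $H_j=H_{j-1}+h_{j-1}\le2h_{j-1}^{1/\delta}$. Together with (2), this gives

$$h_{j-1}\ge(\log n)^3/2,\qquad a_j/a_{j-1}\ge e^{(\log n)^2}\qquad(j\ge j_n). \tag{14}$$

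*Step 1: classes of scales.* Put $r(\theta)=\max(|\mu|,\sigma)$. For $j\ge j_n$, define the disjoint sets

$$\Theta_j=\{\theta:\ a_j/n\le r(\theta)<a_{j+1}/n,\ \ \sigma\ge r(\theta)/n\}.$$

Say that observation $i$ is in class $j$ if $\theta_i\in\Theta_j$. On the event of Lemma 1, $\sigma_i\ge r(\theta_i)/n$ and $|y_i^*|\le nr(\theta_i)$ for all $i$. So each observation with $y_i\ge j_n$ is in some class $j\ge y_i$, and all members of class $j$ have values at most $j$.

Call a member of class $j$ a *stray* if its value $y$ satisfies $1\le y\le j-2$. For such $y$ and all $\theta\in\Theta_j$,

$$k_\theta(y)\le n^2|I_y|/a_j\le Cn^2e^{-(H_j-H_{y+1})/\nu}. \tag{15}$$

Given $P$ and the data, $\theta_i$ has law $k_\theta(y_i)P(d\theta)/p(y_i)$. Outside probability $1/n$, therefore, $k_{\theta_i}(y_i)\ge p(y_i)/n^2$ for all $i$. If class $j$ has a stray of value $y$, then (6) and (15) give

$$H_j-H_{y+1}\le C\log n+C\Lambda_y/n_y.$$

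The left side is at least $\max(h_{j-1},h_{y+1})$, so by (14) it absorbs the term $C\log n$. Also $\Lambda_y\le CH_{y+1}$, because $\inf_j h_j>0$. Outside probability $C/n$, we conclude that

$$n_y\le CH_{y+1}/h_{y+1}\quad\text{whenever some stray has value }y. \tag{16}$$

*Step 2: the fit within a class.* Condition on class labels with these properties. Under the prior, the normalized restrictions of $P$ to the sets of a partition are independent Dirichlet processes, and they are independent of the masses of those sets. So the normalized restriction to $\Theta_j$ has the posterior obtained from $\mathrm{DP}(\alpha G_0|_{\Theta_j})$ and the members of class $j$ alone. Let $\bar p_j$ be the count distribution that it induces.

Let class $j$ have $v_j$ strays and $m_y$ members of value $y$, for $y\in Y=\{0,j-1,j\}$. Assume that $m=\sum_Ym_y\ge1$, since otherwise (18) below is trivial. Define

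$$\pi_y=(1-3/n)m_y/m+1/n,\qquad z_0=\Phi^{-1}(\pi_0),\qquad z_1=\Phi^{-1}(\pi_0+\pi_{j-1}),$$

$$\sigma_*=a_j/(z_1-z_0),\qquad\mu_*=-z_0\sigma_*.$$

We have $|z_0|,|z_1|\le\sqrt{2\log n}$ and $z_1-z_0\ge2/n$. Let $U$ be the square in which $|\mu-\mu_*|$ and $|\sigma-\sigma_*|$ are at most $\sigma_*/n^3$. By (14), $U\subset\Theta_j$. For $\theta\in U$, (14) also shows that $(x-\mu)/\sigma$

- equals $z_0+O(n^{-2})$ on $[a_1,a_{j-1}]$;
- equals $z_1+O(n^{-2})$ at $x=a_j$;
- exceeds $n$ at $x=a_{j+1}$.

Consequently, on $U$,

$$k_\theta(y)\ge(1-3/n)m_y/m\quad(y\in Y),\qquad k_\theta(y)\ge\frac{c|I_y|}{n^2a_j}\quad(1\le y\le j-2). \tag{17}$$

By (8), $G_0(U)\ge n^{-C}a_j^{-\nu}$, whereas $G_0(\Theta_j)\le Cn^\nu a_j^{-\nu}$. The first stick of the restricted process exceeds $1-1/n$ with probability at least $n^{-\alpha}$. With prior probability at least $n^{-C}$, then, this stick exceeds $1-1/n$ and its atom lies in $U$. By (17), the marginal likelihood of the class is at least

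$$n^{-C(1+v_j)}\prod_{y\in Y}(m_y/m)^{m_y}\prod_{\text{strays }i}|I_{y_i}|/a_j.$$

By (15), its likelihood is always at most

$$n^{2v_j}\prod_{y\in Y}\bar p_j(y)^{m_y}\prod_{\text{strays }i}|I_{y_i}|/a_j.$$

It follows that, outside conditional probability $n^{-2}$,

$$\sum_{y\in Y}\Big\{\sqrt{m_y}-\sqrt{m\bar p_j(y)}\Big\}^2\le\sum_{y\in Y}m_y\log\frac{m_y}{m\bar p_j(y)}\le C(1+v_j)\log n.$$

The first inequality uses $x\log(x/z)\ge(\sqrt x-\sqrt z)^2+x-z$.

Given the labels, $P(\Theta_j)$ is a beta variable to which (10) applies with this $m$. Outside conditional probability $2n^{-2}$, we obtain

$$nP(\Theta_j)\bar p_j(y)\ge m_y-C\sqrt{m_y(1+v_j)\log n}\qquad(y\in Y). \tag{18}$$

At most $n$ classes are occupied, so (18) holds for all of them outside probability $2/n$.

*Step 3: summation.* An observation of value $y\ge j_n$ is either a stray or a member of class $y$ or $y+1$. By (16) and (18),

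$$n\{\hat p(y)-p(y)\}\le CH_{y+1}/h_{y+1}+C\sqrt{n_y(1+v_y+v_{y+1})\log n}.$$

By (16), we also have $\sum_{j_n\le j\le2R}v_j\le CL_R$. The Cauchy–Schwarz inequality now gives (7). $\square$

### Proof of Theorem 1

For $\epsilon>0$, take $R=\lceil(Kn/\epsilon)^{1/(s+2-\beta)}\rceil$ in Proposition 1. Then $M\le\epsilon R^{1-\beta}$ and $M\sim\epsilon R^{1-\beta}$. We have $1-\beta\le2/3$, $\ell\ge1$ and $\log\ell'\le CR^\beta$. The second expression in (4) is therefore at most $\epsilon^{3/2}R+o(R)+C\epsilon R$. For small $\epsilon$, condition (4) holds. $\square$

### Proof of Theorem 2

Below, $R$ runs over powers of two. For $p_0\in\mathcal C_s$, the block $[R,2R)$ contributes at most $\min\{2R^{-s},(R^{1-s}/n)^{1/2}\}$ to $E_{p_0}\|\hat p-p_0\|_1$. Hence

$$E_{p_0}\|\hat p-p_0\|_1\le Cn^{-\min\{1/2,\,s/(s+1)\}}\log n. \tag{19}$$

It remains to bound the expectation of $\sum_j\{\hat p(j)-p(j)\}_+$. For any $J\ge1$, the counts above $J$ contribute at most $J^{-s}$. The exceptional event in Proposition 2 contributes $O(1/n)$, and count zero contributes $O\{(\log n/n)^\rho\}$.

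Suppose that $\Lambda_j\le Cj^{D'-1}$ for all $j\ge1$. By (5) and the inequalities of Hölder and Jensen, the block $[R,2R)$ contributes at most

$$Cn^{-\rho}\big\{R^{\rho(s+D')-s}+(\log n)^\rho R^{\rho(s+1)-s}\big\}. \tag{20}$$

For $H_j=j^{2/3}$ we may take $D'=5/3$. Put $J=n^{1/(s+D')}$ and choose $\rho$ strictly between $s/(s+D')$ and $1/2$. Over $R\le J$, the first terms in (20) form an increasing geometric series with sum $O(J^{-s})$. The second terms sum to $o(J^{-s})$. Count zero and (19) also contribute $o(J^{-s})$. This proves the upper bound, and Theorem 1 gives the lower bound. $\square$

### Proof of Theorem 3

Summing increments gives $H_j=j^{\gamma+o(1)}$ in case (a), and $\log H_j=j^{\beta+o(1)}$ in case (b).

*Upper bounds.* Fix $D'>D$ and $\rho<1/2$, put $J=n^{1/(s+D')}$, and decompose the risk as in the preceding proof.

In case (a) with $\gamma\le1$, we have $\Lambda_j\le Cj^{D'-1}$. Summing (20) over $R\le J$ gives $r_n(q,s)\le n^{o(1)}\max(n^{-\rho},J^{-s})$.

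In case (a) with $\gamma>1$, and in case (b), Proposition 3 applies with $L_R\le CR^{D'}$. Both $j_n$ and $\max_{j<j_n}\Lambda_j$ are bounded by powers of $\log n$. By (5), the counts below $j_n$ therefore contribute at most $n^{-\rho+o(1)}$. By (7), the other counts in $[R,2R)$ contribute at most

$$CR^{D'}/n+C(R^{D'-s}\log n/n)^{1/2}.$$

Summing over $R\le J$ again gives $r_n(q,s)\le n^{o(1)}\max(n^{-\rho},J^{-s})$. In all cases, let $\rho\uparrow1/2$ and $D'\downarrow D$.

*Lower bounds.* By Jensen's inequality, $r_n(q,s)$ is at least the minimax risk over $\mathcal C_s$. The Bernoulli submodel gives $r_n(q,s)\gtrsim n^{-1/2}$.

Next, put mass $1/(2n)$ on an independently and uniformly chosen member of each pair $\{2i,2i+1\}$, $1\le i\le cn^{1/(s+1)}$, and put the remaining mass at zero. For small $c$ this distribution lies in $\mathcal C_s$. Each pair is unobserved with probability at least $1/2$. Any estimator then has conditional expected error at least $1/(2n)$ on that pair. So $r_n(q,s)\gtrsim n^{-s/(s+1)}$, which settles $D=1$.

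For $D>1$, fix $\zeta\in(0,D-1)$ and take $R=\lceil n^{1/(s+1+\zeta)}\rceil$, so that $M\asymp R^\zeta$. We check (4).

- In case (a) with $\gamma\le2/3$, the first expression is at most $R^{\zeta/2+\gamma+o(1)}=o(R)$.
- In case (a) with $\gamma>2/3$, we have $\zeta<\min(\gamma,1)$. Then $\ell/M$ grows as a power of $R$ and $\log\ell'=O(\log R)$, so the second expression is $o(R)$.
- In case (b), $\ell$ grows faster than every power of $R$, and $M\log\ell'=R^{\zeta+\beta+o(1)}$ with $\zeta+\beta<1$. The second expression is again $o(R)$.

Proposition 1 gives $r_n(q,s)\gtrsim n^{-s/(s+1+\zeta)}$. Letting $\zeta\uparrow D-1$ completes the proof. $\square$
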